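# Block Sparse Bayesian Learning: Oracle Accuracy at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sparse Bayesian learning fits variances, correlations and a noise level by minimizing a non-convex cost, and existing theory does not say how accurate a local minimum is. This paper answers that question for Gaussian measurement matrices and a cell-wise version of the diversified prior of Zhang, Zhu and Xia. After one constant in the noise update is changed, every local minimum matches an oracle up to a factor $1+\varepsilon$. For an arbitrary signal, the oracle is least squares on a union of $K$ intervals of total length $k$, and $(1+O(\varepsilon))k+O_\varepsilon(K\log N)$ measurements suffice. For a signal drawn from a diversified prior with piecewise slowly varying variances, the oracle is the Bayes estimator that knows all hyperparameters and uses a fraction $1-\varepsilon$ of the measurements. Both bounds are non-asymptotic and hold for every preset block partition.

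## 1 Introduction

Compressed sensing asks for a vector $x\in\mathbb R^N$ given the measurements

$$y=\Phi x+n,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known, $M\le N$, and $n$ is noise. In many applications the large entries of $x$ fill a few intervals, whose positions, lengths, energies and correlations are unknown.

DivSBL [1] treats such signals by giving each entry its own variance and each preset block its own correlation matrix. Its experiments suggest that the true blocks are then learned whatever block size is preset. The hyperparameters are fitted to a single vector $y$ by local optimization, so a theory of this behavior must control local minima. Earlier guarantees fall into three groups.

**Evidence-based.** For sparse Bayesian learning (SBL) [2], the noiseless global minimum is the sparsest solution, and local minima have at most $M$ non-zero variances [3]. Block SBL (BSBL) adds correlation within blocks [4], and [1] states analogous theorems for DivSBL. A sparse local minimum can still be far from $x$. Recent work studies the effect of hyperpriors on stationary points [5], derives asymptotic equations along regular stationary branches of SBL [6], and couples neighboring variances to find unknown boundaries [7]. These papers do not compare all local minima with an oracle.

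**Convex and greedy.** Model-based algorithms recover $k$ entries in $K$ unknown intervals from $O(k+K\log N)$ measurements, without sharp constants [8, 9]. Group Lasso needs about $2k-k^2/N$ measurements even when the blocks are long and known [10].

**Shrinkage-based.** The closest result is that of Donoho, Johnstone and Montanari [10]. Using state evolution, they show that message passing with block James–Stein shrinkage approaches $M=k$. Their blocks are known, and $k,M,N$ tend to infinity proportionally. Ignatiadis and Lolas [11] obtain optimally tuned ridge regression for a fixed number of known groups.

In this paper we prove that every stationary point of a diversified evidence is as accurate as an oracle, with leading constant $1+\varepsilon$. Theorem 4.4 makes no assumption on the signal and compares with least squares on the true support. Theorem 4.5 compares with the Bayes estimator that is told the partition, variances, correlations and noise level. The ratio $N/M$ may be unbounded, and there may be more hyperparameters than measurements. We also show that the $\sqrt M$ sparsity bound claimed in [1] is false.

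The main step is a deterministic equivalent for the evidence that holds uniformly over the hyperparameters. For one fixed prior, such equivalents are standard in ridge regression [12]. We obtain uniformity from Gordon's inequality [13, 14], in the spirit of [15]. Cells of logarithmic length come from block thresholding [16], and gamma penalties that keep a variance away from zero come from [17]. We also use two tools from the theory of Schrödinger operators, the Combes–Thomas estimate [18] and the IMS localization formula [19].

## 2 Cell-wise diversified Bayesian model

### 2.1 The prior

Fix $\bar r\in(0,1)$. For $|r|\le\bar r$, let $T(r)=(r^{|i-j|})_{ij}$ be the AR(1) correlation matrix. Divide $\{1,\dots,N\}$ into consecutive *cells* of length $\ell$, where $\ell$ divides $N$. A *preset partition* is any partition into intervals that are unions of cells. The working prior is $\mathcal N(0,\Sigma_0)$ with

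$$\Sigma_0=\operatorname{diag}\{G_1B_1G_1,\,G_2B_2G_2,\dots\}+D.\tag{2}$$

#### 2.1.1 Variances

The matrix $G_i$ is diagonal and holds the standard deviations $\sqrt{\gamma_j}\ge0$ of the $i$-th preset block. They are constant on each cell. Thus $\ell$ sets the degree of diversification, while the preset blocks may have any size.

#### 2.1.2 Correlations

As in the Toeplitz step of [1], $B_i=T(r_i)$. The second term of (2) is

$$D=\sum_{J}\sum_{r\in\mathcal R}\delta_{J,r}T_J(r),\qquad\delta_{J,r}\ge0.$$

Here $J$ runs over cells, $T_J(r)$ equals $T(r)$ on $J\times J$ and vanishes elsewhere, and $\mathcal R\subset[-\bar r,\bar r]$ is a finite set containing $0$. This term lets a cell gain variance independently of its neighbors. Proposition 4.1 shows what can go wrong without it.

We write $\mathcal P$ for the set of all matrices (2), over all preset partitions.

#### 2.1.3 Connections to classical models

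With $\ell=1$ and $D=0$, (2) is the DivSBL prior with Toeplitz correlations. With one cell per block and $D=0$, it is the BSBL prior. With $\ell=1$ and all $G_i=0$, it is the SBL prior.

### 2.2 Posterior estimation

For a working noise precision $\beta$, put $\Sigma_y=\beta^{-1}I+\Phi\Sigma_0\Phi^T$. The estimate is the posterior mean $\hat x=\Sigma_0\Phi^T\Sigma_y^{-1}y$. We use the normalized quantities

$$\Gamma=\beta\Sigma_0,\quad\Psi=I+\Phi\Gamma\Phi^T,\quad W=\Phi^T\Psi^{-1}\Phi,\quad u=\sqrt\beta\,\Psi^{-1}y,\quad q=\Phi^Tu,$$

so that $\sqrt\beta\,\hat x=\Gamma q$. The data term and the degrees of freedom are

$$Q=y^T\Sigma_y^{-1}y=\|u\|^2+q^T\Gamma q,\qquad\mathrm{df}=\operatorname{tr}(\Gamma W)=M-\operatorname{tr}\Psi^{-1}.$$

Finally, $\Delta$ is the diagonal matrix with $\Delta_j^2=1+\Gamma_{jj}$, and $\Delta_J$ is its value on cell $J$.

## 3 Bayesian inference: cost function and algorithm

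### 3.1 Cost function

Fix $m\in[1,M]$ and a cap $\bar\beta$, which may be arbitrarily large. Over $\Sigma_0\in\mathcal P$ and $0<\beta\le\bar\beta$, we minimize

$$\begin{aligned}\mathcal L_m&=y^T\Sigma_y^{-1}y+\log\det\Sigma_y+(M-m)\log\beta\\&=\beta\,y^T\Psi^{-1}y+\log\det\Psi-m\log\beta.\end{aligned}\tag{3}$$

The choice $m=M$ gives the usual evidence. A smaller $m$ replaces the numerator $M$ by $m$ in the EM update of $\beta$.

Let $\Pi_J$ be the coordinate projection onto $J$. We call $(\Gamma,\beta)$ **stationary** if, for every cell $J$ and every $r\in\mathcal R$:

- **(S1)** $\beta=\min\{\bar\beta,\ m/(y^T\Psi^{-1}y)\}$.
- **(S2)** $|\operatorname{tr}[\Pi_J\Gamma(W-qq^T)]|\le1/N$.
- **(S3)** $\Delta_J^2\operatorname{tr}[T_J(r)(W-qq^T)]\ge-1/N$.

Every local minimum of (3) is stationary. Indeed, the cost is convex in $\beta$ for fixed $\Gamma$, its gradient in $\Gamma$ is $W-qq^T$, and the following moves stay in $\mathcal P$:

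$$\Gamma\mapsto(I+s\Pi_J)\Gamma(I+s\Pi_J)\quad(|s|<1),\qquad\Gamma\mapsto\Gamma+s\Delta_J^2T_J(r)\quad(s\ge0).\tag{4}$$

The definition imposes no optimality on the $r_i$ or on the preset partition. Both may be chosen by any rule that uses the data.

By (S1), $Q\le m$, with equality unless $\beta=\bar\beta$. Summing (S2) over cells then gives

$$\mathrm{df}+\|u\|^2\le Q+1\le m+1.\tag{5}$$

### 3.2 Algorithm

> **Algorithm 1.** Start from any $\Gamma\in\mathcal P$ and repeat:
> 1. Set $\beta$ by (S1).
> 2. If (S2) and (S3) hold, return $\hat x$.
> 3. Otherwise take a downhill step along the move in (4) that corresponds to a violated condition.

**Proposition 3.1.** *Let $\varrho=1+\|\Phi\|^2$. There are $c,C>0$, depending only on $\bar r$, such that Algorithm 1 with $|s|=c/(\varrho^2MN)$ stops within*

$$C\varrho^2MN^2\big(\mathcal L_m^{\rm start}+m\log\bar\beta\big)$$

*steps. For the start $\Gamma=0$, the last factor is at most $m+m\log(1+\bar\beta\|y\|^2)$.*

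The proof is in Appendix B. The results below apply equally to any other method that reaches a stationary point.

## 4 Global and local minima

### 4.1 Analysis of the original cost

Theorem 4.4 of [1] asserts that every local minimum of the DivSBL cost has at most $\sqrt M$ non-zero variances. Part (a) below refutes this.

**Proposition 4.1.** *Take $\ell=1$, $D=0$ and fixed $B_i,\beta$, and minimize (3) over $\gamma$.*

*(a) Suppose $M\ge2$, any $M$ columns of $\Phi$ are independent, and $y$ is not in the span of $M-1$ columns. For all large $\beta$, a global minimum exists, and every global minimum has $\|\gamma\|_0\ge M$.*

*(b) Let $\Phi=I_2$, $B_1=T(r)$ with $r>0$, $\beta=1$ and $y=(Y,-Y)^T$. For every $Y>1$ there is a strict local minimum with $\hat x_2=0$.*

The proof is in Appendix B. Part (b) shows that, without $D$, correlation can lock an arbitrarily large coefficient at zero.

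### 4.2 Analysis of local minima for arbitrary signals

From now on $\Phi$ has independent $\mathcal N(0,1/M)$ entries. Fix $\varepsilon\in(0,1/2]$ and put

$$\varepsilon_0=\frac{\varepsilon^2}{32},\qquad A=\frac4{\varepsilon_0},\qquad\lambda=|\mathcal R|\log N,\qquad\eta=\sqrt{\frac{(1+m/\ell)\lambda}{M}}+\frac1m.$$

The constants $c,C,C_0$ and those in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$ and $\bar r$. "With high probability" means with failure probability $O(N^{-2})$.

Call a point **unsaturated** if $\mathrm{df}\le(1-\varepsilon_0)M+1$. By (5), **every stationary point is unsaturated when $m\le(1-\varepsilon_0)M$.** For the usual evidence, $m=M$, the condition can be checked after fitting.

Two lemmas come first. For $\Gamma\succeq0$ and $t>0$, define

$$R_t=(\Gamma+tI)^{-1},\qquad d_\Gamma(t)=\operatorname{tr}(\Gamma R_t),\qquad\kappa(t)=1-\frac1t-\frac{d_\Gamma(t)}M.$$

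The function $\kappa$ is strictly increasing and has a unique zero $\tau=\tau_\Gamma\ge1$. For $t\ge\tau$ we have $\kappa(t)\ge1/\tau-1/t$.

Fix a deterministic list $\mathcal V$ of at most $2N$ vectors that includes the coordinate vectors. Define the norms

$$\|v\|_\Gamma^2=v^TR_1v,\qquad[v]_\Gamma=\inf\Big\{\sum_i|\alpha_i|\,\|v_i\|_\Gamma:\ v=\sum_i\alpha_iv_i,\ v_i\in\mathcal V\Big\}.$$

Note that $\|v\|_\Gamma\le[v]_\Gamma$, with equality on $\mathcal V$.

**Lemma 4.2.** *Suppose $\eta\le c$. With high probability, the following holds for all $\Gamma\in\mathcal P$ with $d_\Gamma(1)\le Am$, all $t\in[1/2,A]$, all $v,w\in\mathbb R^N$ and all $p\in\mathbb R^M$. With $h=v-\Gamma^{1/2}w$,*

$$\|\Phi h\|^2+\|w\|^2\ \ge\ v^TR_tv+\frac{\kappa(t)}t\|h\|^2-C\eta\big([v]_\Gamma^2+\|h\|^2\big),\tag{6}$$

$$2p^T\Phi v-p^T\Psi p\ \le\ v^TR_tv+t\kappa(t)\|p\|^2+C\eta\big([v]_\Gamma^2+\|p\|^2\big).\tag{7}$$

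**Lemma 4.3.** *On the same event, let $\Gamma\in\mathcal P$ satisfy $\mathrm{df}\le\min\{m,(1-\varepsilon_0)M\}+1$. Then $\tau\le A/2$ and $d_\Gamma(1)\le Am$. For all vectors $v,v'$ and all matrices $H$,*

$$|v^T(W-R_\tau)v'|\le C\eta[v]_\Gamma[v']_\Gamma,\qquad|\operatorname{tr}H(W-R_\tau)|\le C\eta\sum_{i,j}\frac{|H_{ij}|}{\Delta_i\Delta_j}.\tag{8}$$

*Moreover, $|\mathrm{df}-d_\Gamma(\tau)|\le C\eta m$.*

The lemmas are proved in Appendices C and D. They lead to the first main result, proved in Appendix E.

**Theorem 4.4.** *There is a constant $C_0$ with the following property. Fix any $x\in\mathbb R^N$, any $n\in\mathbb R^M$ and any union $S$ of $K\ge1$ intervals. Put $k^+=|S|+C_0K\ell$, and suppose*

$$k^+\le(1-\varepsilon)m,\qquad M\ge C_0(1+m/\ell)\lambda.$$

*Then, with probability at least $1-1/N$, every unsaturated stationary point satisfies*

$$\|\hat x-x\|^2+\|n\|^2\ \le\ (1+\varepsilon)\,\frac{\|x_{S^c}\|^2+\|n\|^2}{1-k^+/m}+\frac{C_0m}{\bar\beta}.\tag{9}$$

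*If $x_{S^c}=0$ and $n=0$, it also satisfies $\mathrm{df}\le k^++\varepsilon m$.*

For least squares on a known set $S$ of size $k$, the left side of (9) has mean exactly

$$\frac{\|x_{S^c}\|^2+\|n\|^2}{1-k/(M-1)}.$$

Two choices of $\ell$ are of interest, both with $\mathcal R=\{0\}$.

**Cells of logarithmic length.** Take $\ell$ to be a large multiple of $\log N$, and take $m=(1-\varepsilon_0)M$. The theorem then covers all local minima once $M\ge(1+3\varepsilon)k+CK\log N$. For a noiseless signal supported on $S$, all of them converge to $x$ as $\bar\beta\to\infty$. Even with $S$ known, $k$ measurements are necessary.

**One variance per entry.** Take $\ell=1$ and let $m$ be a large multiple of $k$. All local minima satisfy (9) once $M\ge Ck\log N$.

In neither case does the preset partition enter the bound.

### 4.3 Analysis of local minima for signals from the prior

Theorem 4.4 shows that learning the correlations does no harm. We next show that it extracts their full benefit.

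Let $x\sim\mathcal N(0,V)$ with $V=G_*B_*G_*$. Here $G_*$ is any non-negative diagonal matrix, and $B_*$ is block diagonal with blocks $T(r_i^*)$, $|r_i^*|\le\bar r$. The true blocks are arbitrary intervals, unrelated to the cells or the preset partition. Let $n\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and let $x,n,\Phi$ be independent.

The oracle knows $V$ and $\sigma$ and sees the first $M'=\lfloor(1-\varepsilon)M\rfloor$ measurements. Its least possible error is

$$\mathrm{mmse}=\mathbb E\big[\|x-\mathbb E(x\mid y_1,\dots,y_{M'},\Phi)\|^2\ \big|\ \Phi\big].$$

**Theorem 4.5.** *There is a constant $C_0$ with the following property. Call a cell pure if it lies in one true block and $\max V_{jj}\le(1+1/C_0)\min V_{jj}$ on it. Suppose that all but at most $K\ge1$ cells are pure, that every point of $[-\bar r,\bar r]$ is within $1/C_0$ of $\mathcal R$, and that*

$$\ell\ge C_0\lambda,\qquad M\ge C_0K\ell,\qquad m\ge(1-\varepsilon_0)M.$$

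*Then, with probability at least $1-1/N$, every unsaturated stationary point satisfies*

$$\|\hat x-x\|^2\ \le\ (1+\varepsilon)\,\mathrm{mmse}+\varepsilon M\sigma^2+\frac{C_0M}{\bar\beta}.\tag{10}$$

The proof is in Appendix F. With $m=(1-\varepsilon_0)M$, the bound covers every local minimum. It requires no sparsity, no bound on the dynamic range of the variances, and no condition on the noise level. In particular, it applies when $x$ has more than $M$ non-zero entries.

## 5 Conclusions

For Gaussian measurements, local optimization of a diversified evidence learns block positions, variances, correlations and the noise level at almost no statistical cost. The preset block size plays no role in the guarantees.

The model differs from DivSBL in three ways: it has the additive term $D$, it uses $m$ in place of $M$, and for the sharp constants it ties variances over cells of length $O(\log N)$. We do not prove that the original DivSBL iteration converges. The constants are not optimized, and no experiments are reported. We leave open the case of non-Gaussian matrices, and whether bad saturated minima occur when $m=M$.

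## A Local matrices

Put $\Lambda=(1+\bar r)/(1-\bar r)$. Call $\Gamma\succeq0$, with diagonal part $\Gamma^d$, *local* if

$$\Lambda^{-1}\Gamma^d\preceq\Gamma\preceq\Lambda\Gamma^d,\qquad|\Gamma_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}\ \bar r^{|i-j|}.$$

The spectrum of $T(r)$ lies in the range of its symbol $(1-r^2)/|1-re^{i\theta}|^2$, hence in $[\Lambda^{-1},\Lambda]$. Sums and positive multiples of local matrices are local. Therefore $V$ and all members of $\mathcal P$ are local. If $\Gamma$ is local, so is the matrix $\Gamma^\circ$ obtained by deleting all entries that join different cells.

For local $\Gamma$, put $a_i^2=\Gamma_{ii}/\Delta_i^2\le1$. Comparison with $\Gamma^d$ gives

$$\|v\|_\Gamma\asymp\|\Delta^{-1}v\|,\qquad d_\Gamma(1)\asymp\sum_ia_i^2.\tag{11}$$

**Lemma A.1.** *Let $\Gamma$ be local, $t\in[1/2,A]$, $R=(\Gamma+tI)^{-1}$ and $R^\circ=(\Gamma^\circ+tI)^{-1}$. There are $\mu=\mu(\bar r)>0$ and a function $b\ge0$ such that*

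$$|R_{ij}|\le\frac{Ce^{-\mu|i-j|}}{\Delta_i\Delta_j},\qquad\sum_{i,j}|v_i|\,|v'_j|\,|R_{ij}-R^\circ_{ij}|\le Cb(v)b(v'),$$

$$b(v)^2\le C\min\Big\{\|v\|_\Gamma^2,\quad\|v\|_\infty^2\sum_J\max_{i\in J}a_i^2,\quad\sum_J\max_{i\in J}\frac{v_i^2}{\Delta_i^2}\Big\}.$$

*Proof.* Replacing $\Gamma$ by $\Gamma/t$ changes $a_i$ and $\Delta_i$ by bounded factors, so assume $t=1$. The matrix $E=\Delta^{-1}(\Gamma+I)\Delta^{-1}$ satisfies $E\succeq\Lambda^{-1}I$, and $|E_{ij}|\le a_ia_j\bar r^{|i-j|}$ for $i\ne j$.

Let $\Omega=\operatorname{diag}(e^{\pm\mu i})$. For small $\mu$ we have $\bar r<e^{-\mu}$, and Schur's test gives

$$\|\Omega E\Omega^{-1}-E\|\le2\sum_{s\ge1}\bar r^s(e^{\mu s}-1)\le\frac1{2\Lambda}.$$

Hence $\|\Omega E^{-1}\Omega^{-1}\|\le2\Lambda$ for both signs, and $|(E^{-1})_{ij}|\le2\Lambda e^{-\mu|i-j|}$. This proves the first claim. The same bound holds for $E^\circ$.

Let $\partial(i)$ be the distance from $i$ to the nearest endpoint of a cell. Define

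$$v_i^\sharp=\sum_je^{-\mu|i-j|}\frac{|v_j|}{\Delta_j},\qquad b(v)^2=\sum_ia_i^2e^{-\mu\partial(i)}(v_i^\sharp)^2.$$

Since $E^{-1}-(E^\circ)^{-1}=-E^{-1}(E-E^\circ)(E^\circ)^{-1}$, the sum in the second claim is at most $C\sum a_ia_j\bar r^{|i-j|}v_i^\sharp v_j'^\sharp$, taken over $i,j$ in different cells. For fixed $i$, these factors $\bar r^{|i-j|}$ sum to at most $Ce^{-\mu\partial(i)}$. Cauchy–Schwarz gives the second claim.

The middle bound on $b$ follows from $v_i^\sharp\le C\|v\|_\infty$ and $\sum_{i\in J}e^{-\mu\partial(i)/2}\le C$. For the other two, use $(v_i^\sharp)^2\le C\sum_je^{-\mu|i-j|}v_j^2/\Delta_j^2$ and $\partial(i)+|i-j|\ge\partial(j)$. These give

$$b(v)^2\le C\sum_je^{-\mu\partial(j)/2}\,v_j^2/\Delta_j^2,$$

which implies both. ∎

## B Proofs of Propositions 3.1 and 4.1

*Proof of Proposition 3.1.* Locality gives $\Pi_J\Gamma\Pi_J\preceq\Lambda^2\Gamma$ and $\Delta_J^2T_J(r)\preceq\Lambda^2(I+\Gamma)$. Also $\pm(\Pi_J\Gamma+\Gamma\Pi_J)\preceq\Gamma+\Pi_J\Gamma\Pi_J$. So along either move in (4), the first two derivatives of $\Psi(s)$ lie between $-C\varrho\Psi(0)$ and $C\varrho\Psi(0)$.

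For $|s|\le c/\varrho$ it follows that $\Psi(s)\succeq\Psi(0)/2$. The second derivative of (3) at fixed $\beta$ is then at most $C\varrho^2(M+Q)\le2C\varrho^2M$. A violated condition supplies a downhill slope of size more than $1/N$. Each step therefore lowers the cost by a constant multiple of $1/(\varrho^2MN^2)$.

Updating $\beta$ cannot raise the cost, and always $\mathcal L_m\ge-m\log\bar\beta$. This gives the step count. The last assertion follows from (S1) with $\Psi=I$. ∎

*Proof of Proposition 4.1.* We omit the constant $(M-m)\log\beta$.

(a) The cost is continuous and tends to infinity with $\|\gamma\|$, so it has a global minimum. Let $\delta>0$ be the least distance from $y$ to the span of $M-1$ columns. If $\|\gamma\|_0<M$, the cost is at least $\beta\delta^2-M\log\beta$. The cost of $\gamma=(1,\dots,1)$ stays bounded as $\beta\to\infty$.

(b) Use the coordinates $s_i=\sqrt{\gamma_i}\ge0$. On the axis $s_2=0$, the cost has a strict minimum at $s_1^2=Y^2-1$. There $W$ is diagonal and $q=(1/Y,-Y)^T$. The derivative in $s_2$ is $2rs_1(W_{12}-q_1q_2)=2rs_1>0$. So the point is a strict local minimum, and $\hat x_2=0$. ∎

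## C Proof of Lemma 4.2

**Step 1: single cells.** Let $\mathcal T$ be the set of $\ell\times\ell$ convex combinations of the $T(r)$, $r\in\mathcal R$, and one further $T(r')$ with $|r'|\le\bar r$. Let $\mathcal H=\{T_1T_2^{-1}:T_1,T_2\in\mathcal T\}$. Members of $\mathcal H$ have norm at most $\Lambda^2$ and are $C$-Lipschitz in each of $O(|\mathcal R|)$ bounded parameters. Hence $\mathcal H$ has an $N^{-3}$-net of size $e^{C\lambda}$.

The Hanson–Wright inequality [20] states that, for a standard Gaussian vector $\xi$ and a fixed square matrix $H$,

$$|\xi^TH\xi-\operatorname{tr}H|\le C(\|H\|_F\sqrt s+\|H\|s)$$

with probability at least $1-2e^{-s}$. Take a union bound over cells and the net. For any fixed covariance $V'$ and $\xi\sim\mathcal N(0,V')$, with high probability,

$$|\xi_J^TH\xi_J-\operatorname{tr}(HV'_{JJ})|\le C(\sqrt{\ell\lambda}+\lambda)\|V'_{JJ}\|,\qquad\xi_j^2\le C\lambda V'_{jj}\tag{12}$$

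for all cells $J$, all $H\in\mathcal H$ and all $j$.

Now let $g\sim\mathcal N(0,I_N)$. With high probability, (12) holds for $g$, and for all $v\in\mathcal V$,

$$|g_J^THv_J|\le C\sqrt\lambda\,\|v_J\|,\qquad|g_{F^c}^Tv_{F^c}|\le C\eta\sqrt M\,\|v_{F^c}\|.\tag{13}$$

Here $F$ is any union of $O(m/\ell)$ cells. The second bound is a union bound over $e^{O(\eta^2M)}$ Gaussian variables.

**Step 2: all priors at once.** On this event we claim that, for the $\Gamma$ and $t$ of the lemma and all $v$,

$$|g^T\Gamma R_tg-d_\Gamma(t)|\le C\eta M,\qquad|g^TR_tv|\le C\eta\sqrt M\,[v]_\Gamma.\tag{14}$$

By rescaling $\Gamma$, assume $t=1$ and $d_\Gamma(1)\le2Am$. The $a_i$ are constant on cells, so (11) gives $\sum_Ja_J^2\le Cm/\ell$. Lemma A.1 then gives

$$b(g)^2+b(\mathbf 1)^2\le C\lambda m/\ell\le C\eta^2M,\qquad b(v)\le C\|v\|_\Gamma.$$

Since $\Gamma R_1=I-R_1$, we may replace $R_1$ by $R^\circ$ in both claims.

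On a cell, $\Gamma_{JJ}=a_J^2\Delta_J^2T_1$ and $\Gamma_{JJ}+I=\Delta_J^2T_2$ with $T_1,T_2\in\mathcal T$, because $0\in\mathcal R$. Therefore

$$R^\circ_{JJ}=\Delta_J^{-2}T_2^{-1}=I-a_J^2T_1T_2^{-1}.\tag{15}$$

By (12), the first deviation in (14) is at most $C(\sqrt{\ell\lambda}+\lambda)m/\ell\le C\eta M$.

For the second claim it suffices, by linearity, to take $v\in\mathcal V$. Let $F$ be the union of the $O(m/\ell)$ cells with $a_J^2\ge1/2$. Outside $F$ we have $\Delta_J^2\le2$. Use the first form in (15) on $F$ and the second form outside $F$. By (13),

$$|g^TR^\circ v|\le|g_{F^c}^Tv_{F^c}|+C\sqrt\lambda\sum_Ja_J\frac{\|v_J\|}{\Delta_J}\le C\eta\sqrt M\,\|\Delta^{-1}v\|.$$

With (11), this proves (14).

**Step 3: Gaussian comparison.** We use Gordon's inequality [13, 14] in the following form. Let $Z$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. For countable families of deterministic vectors $\alpha_i,\xi_{ij}$ and numbers $\psi_{ij}$,

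$$\mathbb P\Big\{\exists i:\sup_j(\xi_{ij}^TZ\alpha_i+\psi_{ij})<0\Big\}\le2\,\mathbb P\Big\{\exists i:\sup_j\big(\|\alpha_i\|g'^T\xi_{ij}+\|\xi_{ij}\|g^T\alpha_i+\psi_{ij}\big)\le0\Big\}.\tag{16}$$

No convexity is required. The countable case follows from the finite case by monotone limits.

With $h=v-\Gamma^{1/2}w$ and $g'\sim\mathcal N(0,I_M)$, define

$$X=2p^T\Phi h-\|p\|^2+\|w\|^2,\qquad Y=\frac2{\sqrt M}\big(\|h\|g'^Tp+\|p\|g^Th\big)-\|p\|^2+\|w\|^2.$$

The left side of (6) is $\sup_pX$, and the left side of (7) is $\inf_wX$. By continuity we may restrict all variables to countable dense sets with $v\ne0$.

Apply (16) to $\sqrt M\Phi$ with $i=(\Gamma,t,v,w)$ and $j=p$. Apply it again to $-\sqrt M\Phi^T$ with $i=(\Gamma,t,v,p)$ and $j=w$. It then suffices to prove (6) and (7) with $Y$ in place of $X$, since enlarging $C$ makes them strict.

Assume (14) and $\vartheta:=\|g'\|/\sqrt M=1+O(\eta)$. For $s\ge0$ put

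$$f_s(w)=\frac{\|h\|^2}t+\frac{2s}{\sqrt M}g^Th+\|w\|^2.$$

Completing the square and using (14),

$$\begin{aligned}\min_wf_s&=v^TR_tv+\frac{2ts}{\sqrt M}g^TR_tv-\frac{ts^2}Mg^T\Gamma R_tg\\&=v^TR_tv-\frac{ts^2d_\Gamma(t)}M+O(\eta)\big([v]_\Gamma^2+s^2\big).\end{aligned}$$

For (6), choose $s=\|h\|/t$ and $p=sg'/\|g'\|$. Then $Y=f_s(w)+((2\vartheta-1)t-1)s^2$.

For (7), put $s=\|p\|$. Since $2\vartheta s\|h\|\le\|h\|^2/t+t\vartheta^2s^2$, we have $Y\le f_s(w)+(t\vartheta^2-1)s^2$.

After substituting $\min_wf_s$, the coefficient of $s^2$ is $t\kappa(t)+O(\eta)$ in both cases. This gives (6) and (7). ∎

## D Proof of Lemma 4.3

Put $d_0=\min\{2m,(1-\varepsilon_0/2)M\}$, and suppose first that $d_\Gamma(\tau)\le d_0$. Then $1/\tau=1-d_\Gamma(\tau)/M\ge\varepsilon_0/2$. Hence $\tau\le A/2$ and $d_\Gamma(1)\le\tau d_\Gamma(\tau)\le Am$, so Lemma 4.2 applies.

We have $v^TWv=\min_w(\|\Phi h\|^2+\|w\|^2)$. Use (6) with $t=\tau+C'\eta$, where $C'$ is large enough that $\kappa(t)/t\ge C\eta$. This gives

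$$v^TWv\ge v^TR_\tau v-O(\eta)[v]_\Gamma^2.$$

Next use (7) with $t=\tau$ and $p=\Psi^{-1}\Phi v$. Its left side is $v^TWv$, and $\|p\|^2\le v^TWv$. This gives the matching upper bound.

Polarization yields the first part of (8). The second part follows from $[e_i]_\Gamma\le C/\Delta_i$. Taking $H=\Gamma$ and using (11),

$$|\mathrm{df}-d_\Gamma(\tau)|\le C\eta\sum_{i,j}a_ia_j\bar r^{|i-j|}=O(\eta m).$$

It remains to exclude $d_\Gamma(\tau)>d_0$. In that case, by continuity, $d_{s\Gamma}(\tau_{s\Gamma})=d_0$ for some $s\in(0,1)$. The estimate just proved applies to $s\Gamma$, and $\mathrm{df}$ increases with $s$. So, for small $\eta$,

$$\mathrm{df}(\Gamma)\ge d_0-C\eta m>\min\{m,(1-\varepsilon_0)M\}+1.$$

This contradicts the hypothesis. ∎

## E Proof of Theorem 4.4

Steps 1 and 2 use only that $\eta$ is small. They are reused in Appendix F.

**Step 1: noise as a column.** Append one cell with independent Gaussian columns and zero variances. Let $\phi_0=\Phi e_0$ be its first column. Multiplying $\Phi$ and $y$ by the same orthogonal matrix changes neither the stationary points nor $\hat x$. We may therefore assume

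$$n=\nu\phi_0,\qquad\nu=\|n\|/\|\phi_0\|.$$

With high probability, $\nu^2=(1+O(\eta))\|n\|^2$.

Apply Lemmas 4.2 and 4.3 to the enlarged matrix. Include in $\mathcal V$ the vector $x$ and the deterministic vector $\chi^2x$ defined in Step 3.

Take any unsaturated stationary point. By (5), Lemma 4.3 applies to it. Write $R=R_\tau$ and $z=\sqrt\beta(x+\nu e_0)$, so that $q=Wz$ and $Q=z^TWz$. Since $\Gamma$ vanishes on the new cell,

$$[z]_\Gamma^2\le2\|z\|_\Gamma^2\le Cz^TRz.$$

By (8), $Q=(1+O(\eta))z^TRz$. As $Q\le m$, we obtain

$$[z]_\Gamma^2\le Cm,\qquad Q=z^TRz+O(\eta m).\tag{17}$$

By (5), Lemma 4.3 and $m\le M$,

$$\|u\|^2\le m-d_\Gamma(\tau)+C\eta m\le m/\tau+C\eta m.\tag{18}$$

**Step 2: the error is controlled by $\tau/\beta$.** In (6) and (7), take $v=z$, $w=\Gamma^{1/2}q$, $p=u$ and $t=\tau+\sqrt\eta$. Then $h=z-\Gamma q$ and $\Phi h=u$, so both left sides equal $Q$. Subtract the two inequalities and divide by $\kappa(t)/t\ge c\sqrt\eta$:

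$$\|h\|^2\le t^2\|u\|^2+C\sqrt\eta\,(m+\|h\|^2).$$

Since $\|h\|^2=\beta(\|\hat x-x\|^2+\nu^2)$, (18) gives

$$\|\hat x-x\|^2+\|n\|^2\le(1+C\sqrt\eta)\,\frac{m\tau}\beta.\tag{19}$$

**Step 3: localization.** Fix an integer $\omega\ge1$, to be chosen last. The constants below do not depend on it. Let $\rho(j)$ be the distance, counted in cells, from the cell of $j$ to the nearest cell that meets $S$. Define diagonal matrices by

$$\chi_j=\cos\Big(\frac\pi2\min\{1,\rho(j)/\omega\}\Big),\qquad\bar\chi_j=\sqrt{1-\chi_j^2},$$

with $\chi=0$ on the appended cell. If $C_0\ge2\omega$, then $\operatorname{tr}\chi^2\le|S|+2K\omega\ell\le k^+$. On the original indices, both $\chi$ and $\bar\chi$ are $(2/\omega)$-Lipschitz.

For symmetric $H$, the IMS formula reads

$$v^T\chi^2Hv-(\chi v)^TH(\chi v)=\frac12\sum_{i,j}(\chi_i-\chi_j)^2H_{ij}v_iv_j,\tag{20}$$

and likewise for $\bar\chi$. Neither $\Gamma$ nor $R$ couples the appended cell to the others. For $(H,v)=(\Gamma,q)$, the right side is $O(m/\omega^2)$, by locality and $q^T\Gamma q\le m$. For $(H,v)=(R,z)$ the same holds, by Lemma A.1, (11) and (17). Put $\mathsf e=(\eta+\omega^{-2})m$.

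Sum (S2) with weights $\chi_J^2$, and sum (S3) for $r=0$ with weights $\tau\chi_J^2/\Delta_J^2$. Together with (8), this gives

$$q^T\chi^2(\Gamma+\tau I)q\le\operatorname{tr}[\chi^2(\Gamma+\tau I)W]+C\le(1+C\eta)\operatorname{tr}\chi^2+C.$$

By (20), it follows that $(\chi q)^TR^{-1}(\chi q)\le k^++C\mathsf e$.

By (11), $[\chi^2z]_\Gamma\le C\|z\|_\Gamma$. So (8) and (20) also give

$$(\chi z)^T(\chi q)=(\chi^2z)^TWz=(\chi z)^TR(\chi z)+O(\mathsf e).$$

Insert both estimates into

$$2(\chi z)^T(\chi q)\le(\chi z)^TR(\chi z)+(\chi q)^TR^{-1}(\chi q).$$

The result is $(\chi z)^TR(\chi z)\le k^++C\mathsf e$.

Finally, $\bar\chi$ vanishes on $S$ and $R\preceq I/\tau$. Split $z^TRz$ using $\chi^2+\bar\chi^2=I$ and (20). By (17),

$$Q\le k^++\frac\beta\tau\big(\|x_{S^c}\|^2+\nu^2\big)+C\mathsf e.\tag{21}$$

**Step 4: conclusion.** If $\beta=\bar\beta$, then (19) and $\tau\le A/2$ give (9). Otherwise $Q=m$, and (21) gives

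$$\frac{m\tau}\beta\le\frac{\|x_{S^c}\|^2+\nu^2}{1-k^+/m-C(\eta+\omega^{-2})}.$$

Here $1-k^+/m\ge\varepsilon$ and $\eta\le2C_0^{-1/2}$. Choose $\omega$ large and then $C_0$ large. Now (19) gives (9). The bound on $\mathrm{df}$ follows from (5) and (21). ∎

## F Proof of Theorem 4.5

Put $\zeta=C_0^{-1/2}$ and $\varepsilon_1=\varepsilon/4$, so that $\eta=O(\zeta)$ and $\varepsilon_0=\varepsilon_1^2/2$. Define

$$F(\theta)=d_V(\theta)+\frac{M\sigma^2}\theta,\qquad\theta_*=\sup\{\theta>0:F(\theta)\ge(1-\varepsilon_1)M\},$$

with $\sup\emptyset=0$. We compare both the error of $\hat x$ and the oracle error with $M\theta_*$.

Condition on $x$ and $\|n\|$, and use Steps 1 and 2 of Appendix E. With high probability, (12) holds for $x$, and both $\|n\|^2$ and $\nu^2$ equal $(1+O(\zeta))M\sigma^2$. If $\beta=\bar\beta$, then (19) gives (10). So assume $Q=m$.

**Step 1: a test covariance.** Put $t=(1-\varepsilon_1)\tau$. We claim that $t/\beta\le\theta_*$. Suppose not. With $d=d_{\beta V}(t)$ and $e=\beta\nu^2$, we then have

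$$d+e/t\le(1-\varepsilon_1)M+O(\zeta M).\tag{22}$$

For each pure cell, choose $v_J\ge0$ and $r_J\in\mathcal R$ with $\|V_{JJ}-v_JT(r_J)\|\le C\zeta v_J$. Call the other original cells *mixed*. They contain at most $K\ell\le\zeta^2M$ indices. Define

$$U=\sum_{J\text{ pure}}\beta v_JT_J(r_J)+\sum_{J\text{ mixed}}\zeta^{-1}\Delta_J^2\Pi_J\ \in\ \mathcal P.$$

Write $\bar x=\sqrt\beta\,x=x'+x''$, with $x'$ supported on pure cells and $x''$ on mixed cells. By (12) with $H=I$, and then (11) and (17),

$$\ell\sum_{J\text{ pure}}\frac{\beta v_J}{\Delta_J^2}\le C\|\Delta^{-1}\bar x\|^2=O(M).\tag{23}$$

We establish three estimates.

*(i) $d_U(t)=d+O(\zeta M)$.* Apply Lemma A.1 to $\beta V$ with $v=v'=\mathbf 1$. By purity, (11) and (22), deleting the entries between cells changes $d$ by $O(M/\ell+K)$. Passing from $\beta V_{JJ}$ to $U_{JJ}$ changes the contribution of a pure cell by a factor $1+O(\zeta)$. A mixed cell contributes at most $\ell$ in either case. This proves (i).

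For small $\zeta$, it follows that $d_U(t)\le M$ and $d_U(1)\le\max\{1,t\}M\le Am$.

*(ii) $\bar x^T(U+tI)^{-1}\bar x\le d+O(\zeta M)$.* On a pure cell, $(U_{JJ}+tI)^{-1}=H/(\beta v_J+t)$ with $H\in\mathcal H$. By (12), that cell contributes $1+O(\zeta)$ times its share of $d_U(t)$. The mixed cells contribute at most $\zeta\|\Delta^{-1}\bar x\|^2=O(\zeta M)$. This proves (ii).

With (22), it follows that $[z]_U^2\le CM$.

*(iii) $q^TUq\le m-e/\tau+O(\zeta M)$.* By (23), $\sum_jU_{jj}/\Delta_j^2\le CM$. Hence (S3) and (8) give

$$q^TUq\le\operatorname{tr}(UW)+C\le\operatorname{tr}(UR)+O(\zeta M).$$

The mixed cells contribute $O(K\ell/\zeta)=O(\zeta M)$ to $\operatorname{tr}(UR)$. On the pure cells, replacing $R$ by $R^\circ$ costs $O(M/\ell)$. This follows from (23) and Lemma A.1, applied to the vector with entries $\sqrt{\beta v_J}$ on those cells. Then (12) and (23) give

$$\operatorname{tr}(UR)=x'^TR^\circ x'+O(\zeta M).$$

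By (12), (23) and Lemma A.1, $b(x')^2\le C\lambda M/\ell\le C\zeta^2M$ and $b(x'')^2\le CM$. Since $x'^TR^\circ x''=0$,

$$\bar x^TR\bar x\ge x'^TRx'+2x'^TRx''\ge x'^TR^\circ x'-O(\zeta M).$$

Finally, (17) gives $\bar x^TR\bar x=m-e/\tau+O(\zeta M)$. This proves (iii).

**Step 2: the upper bound.** Apply (7) to the matrix $U$, with $v=z$ and $p=u$. Since $u^T\Phi z=Q=m$,

$$2m-q^TUq\le\bar x^T(U+tI)^{-1}\bar x+\frac et+t\Big(1-\frac{d_U(t)}M\Big)\|u\|^2+O(\zeta M).$$

By (18), $t\|u\|^2\le(1-\varepsilon_1)M+O(\zeta M)$. Also $1/t-1/\tau=\varepsilon_1/t$. Inserting (i)–(iii) and then (22),

$$m\le(1-\varepsilon_1)M+\varepsilon_1(d+e/t)+O(\zeta M)\le(1-\varepsilon_1^2)M+O(\zeta M).$$

For small $\zeta$ this contradicts $m\ge(1-\varepsilon_1^2/2)M$. So $t/\beta\le\theta_*$, and in particular $\theta_*>0$. By (19),

$$\|\hat x-x\|^2+\|n\|^2\le\frac{1+C\sqrt\zeta}{1-\varepsilon_1}\,M\theta_*.\tag{24}$$

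**Step 3: the oracle error.** Since $\theta_*>0$, we have $F(\theta_*)=(1-\varepsilon_1)M$. Let $\upsilon_i$ be the eigenvalues of $V$. In its eigenbasis, the first $M'$ rows of $\Phi$ form a matrix with independent columns $\varphi_i\sim\mathcal N(0,I_{M'}/M)$. Put

$$\Sigma_*=\sigma^2I+\sum_i\upsilon_i\varphi_i\varphi_i^T,\qquad\Sigma_{-i}=\Sigma_*-\upsilon_i\varphi_i\varphi_i^T,\qquad s_i=\varphi_i^T\Sigma_{-i}^{-1}\varphi_i,\qquad s_0=\frac{\operatorname{tr}\Sigma_*^{-1}}M.$$

With high probability, $\Sigma_{-i}\succeq c\theta_*I$ for all $i$. This is immediate if $\sigma^2\ge\varepsilon_1\theta_*/2$. Otherwise the numbers $\pi_j=\upsilon_j/(\upsilon_j+\theta_*)\le1$ sum to at least $M'+\varepsilon_1M/2$. By (16) and concentration of Gaussian norms, with failure probability $O(N^{-3})$,

$$\lambda_{\min}\Big(M\sum_{j\ne i}\pi_j\varphi_j\varphi_j^T\Big)^{1/2}\ge\Big(\sum_{j\ne i}\pi_j\Big)^{1/2}-\sqrt{M'}-C\sqrt{\log N}\ge c\sqrt M.$$

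The claim follows from $\upsilon_j\ge\theta_*\pi_j$ and a union bound.

The vector $\varphi_i$ is independent of $\Sigma_{-i}$, and $0\le\operatorname{tr}\Sigma_{-i}^{-1}-\operatorname{tr}\Sigma_*^{-1}\le\|\Sigma_{-i}^{-1}\|$. Hanson–Wright therefore gives $s_i=s_0+O(\zeta/\theta_*)$ for all $i$, with high probability. By the Sherman–Morrison formula,

$$M'=M\sigma^2s_0+\sum_{i\ge1}\frac{\upsilon_is_i}{1+\upsilon_is_i},\qquad\mathrm{mmse}=\sum_{i\ge1}\frac{\upsilon_i}{1+\upsilon_is_i}.$$

If all of $s_0,\dots,s_N$ were at least $1/\theta_*$, the first identity would give $M'\ge F(\theta_*)$, which is false. Hence all of them are at most $(1+C\zeta)/\theta_*$. The second identity now gives

$$\mathrm{mmse}+M\sigma^2\ge(1-C\zeta)\,\theta_*F(\theta_*)=(1-C\zeta)(1-\varepsilon_1)M\theta_*.$$

Combining this with (24),

$$\|\hat x-x\|^2+\|n\|^2\le\frac{1+C\sqrt\zeta}{(1-\varepsilon_1)^2}\,\big(\mathrm{mmse}+M\sigma^2\big).$$

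We have $(1-\varepsilon_1)^{-2}\le1+2\varepsilon/3$ and $\|n\|^2\ge(1-C\zeta)M\sigma^2$. Taking $C_0$ large gives (10). ∎
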